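\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Three Layers Make a Product: A Short Proof of the\\ Representation Theorem for CoFrNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Representation Theorem of Puri et al.\ says that linear combinations of finite continued fractions with affine entries include all polynomials and are dense in the continuous functions on the unit cube. Its original proof quotes Euler's continued fraction formula and the Stone--Weierstrass theorem. We give a proof that uses neither. Since the map $z\mapsto 1/(1-z)$ has order three, adding three layers to a continued fraction multiplies it by any chosen affine function, and the representation of polynomials follows in a few lines. Density comes from Bernstein's classical estimate, which we include. The fractions in the proof have all partial denominators equal to one and never divide by zero on the cube. The same observation shows that two fractions suffice for any polynomial.
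\end{abstract}

\section{Introduction}

\begin{quote}
Think of a number greater than one. Subtract it from one and take the reciprocal. Do the same twice more. You are back at your number.
\end{quote}
This well-known puzzle explains why continued fractions can multiply. Each of its steps is one layer of a continued fraction, so three such layers return their input unchanged. If the last numerator is $a$ instead of $1$, they return $a$ times their input.

We apply this to CoFrNets, the neural architecture of Puri, Dhurandhar, Pedapati, Shanmugam, Wei and Varshney \cite{cofrnet}. Their Representation Theorem concerns finite continued fractions, or \emph{ladders}, whose entries are affine functions of an input $x\in\mathbb{R}^p$. It states that linear combinations of ladders represent every polynomial exactly and approximate every continuous function on $[0,1]^p$ uniformly.

Our contribution is a simpler proof of both assertions. The argument in \cite{cofrnet} needs a closed formula for ladders of arbitrary depth, and it isolates each product by cancellation between two such ladders. Here a single three-step computation replaces the formula and the cancellation, and each element of a basis of the polynomials is itself a ladder.

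\section{Related Work}

We recall the original proof and then identify the sources of our ingredients.

\noindent\textbf{The Original Proof.} Puri et al.\ \cite{cofrnet} verify that polynomials of linear functions form a separating unital algebra and apply the Stone--Weierstrass theorem. They then quote Euler's formula
\[
\frac{a_0}{1+}\,\frac{-a_1}{1+a_1+}\cdots\frac{-a_d}{1+a_d}=a_0+a_0a_1+\dots+a_0a_1\cdots a_d
\]
and subtract its instances of depths $d$ and $d-1$. We keep their plan of passing through polynomials.

\noindent\textbf{Other Continued Fraction Models.} Euler's formula also motivates the regression method of Moscato, Sun and Haque \cite{cfr}. Ladders have since been used in language models \cite{cofrgenet,gated}, and \cite{gated} refers to \cite{cofrnet} for universality. Wang et al.\ \cite{cfnn} state approximation rates for a different model, with polynomial entries. We know of no earlier proof of the Representation Theorem besides the original one.

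\noindent\textbf{Classical Ingredients.} It is standard to read a continued fraction as a composition of M\"obius maps \cite{jones}. That $1/(1-z)$ has order three is familiar from cross-ratios and the modular group \cite[Ch.~VII]{serre}; only its application here is ours. The proof of Lemma~\ref{lem:dense} is Bernstein's \cite{bernstein}, written in several variables with the quadratic bound used by Korovkin \cite{korovkin}.

\noindent\textbf{Products of Small Matrices.} Our supplementary Proposition~\ref{prop:two} adds a term by rescaling, translating and rescaling back. This device is close to Horner's rule, and to the simulation of sums of products by triangular $2\times2$ matrices due to Saha, Saptharishi and Saxena \cite[Lemma~2.1]{sss}.

\section{Preliminaries}

We use the usual abbreviation
\[
\frac{b_0}{a_0+}\,\frac{b_1}{a_1+}\cdots\frac{b_d}{a_d}
=\cfrac{b_0}{a_0+\cfrac{b_1}{a_1+\cdots+\cfrac{b_d}{a_d}}}
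\]
for a ladder of depth $d$. Each pair $(b_k,a_k)$ is a \emph{layer}, and $b_0$ is the \emph{top numerator}.

The domain is $\chi=[0,1]^p$, and $C(\chi,\mathbb{R})$ is the space of continuous real functions on $\chi$ with the maximum norm $\|\cdot\|_\infty$. Inequalities between functions are meant at every point of $\chi$. A general ladder may have singularities, but every ladder that we construct can be evaluated from the bottom up, at every point of $\chi$, without dividing by zero.

\section{Universal Approximation}

The proof has two steps: i) polynomials approximate continuous functions, and ii) the polynomials are spanned by ladders. The two definitions and the statement of Theorem~\ref{thm:main} are those of \cite{cofrnet}.

\begin{definition}
(Polynomials of Linear Functions) $\mathcal{PL}$ consists of the functions
\[
c_0+\sum_{S\in\mathcal{S}}c_S\prod_{k\in S}(u_k^Tx),
\]
where $m\in\mathbb{N}$, $\mathcal{S}\subset2^{[m]}$, $u_1,\dots,u_m\in\mathbb{R}^p$ and $c_0,c_S\in\mathbb{R}$.
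\end{definition}

The $u_k$ may be coordinate vectors and may repeat, so $\mathcal{PL}$ is just the set of polynomials in $x_1,\dots,x_p$. Step i) is therefore Weierstrass's theorem. We prove it so that nothing is taken on trust.

\begin{lemma}\label{lem:dense}
(Weierstrass) Every $f\in C(\chi,\mathbb{R})$ is a uniform limit of polynomials.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. By uniform continuity, choose $\delta>0$ such that $|f(y)-f(x)|\le\epsilon$ whenever $\|y-x\|_2\le\delta$. With $K=2\|f\|_\infty/\delta^2$, we have $|f(y)-f(x)|\le\epsilon+K\|y-x\|_2^2$ for all $x,y\in\chi$. Let $Y\in\chi$ have independent coordinates with $nY_j\sim\mathrm{Binomial}(n,x_j)$. Each of its finitely many outcomes has probability polynomial in $x$, so $\mathbb{E}f(Y)$ is a polynomial in $x$. For $n\ge Kp/\epsilon$,
\[
|\mathbb{E}f(Y)-f(x)|\le\epsilon+K\sum_{j=1}^p\frac{x_j(1-x_j)}{n}\le2\epsilon. \qedhere
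\]
\end{proof}

\begin{definition}
(Continued Fractions with Linear Functions) $\mathcal{CFL}$ consists of the ladders
\[
\frac{b_0}{1+}\,\frac{b_1}{a_1+}\cdots\frac{b_d}{a_d},\qquad d\in\mathbb{N},
\]
where $b_k=v_k^Tx+\alpha_k$ and $a_k=1+w_k^Tx+\beta_k$ are arbitrary real affine functions of $x$.
\end{definition}

We write $\bigoplus^L\mathcal{CFL}$ for the set of real linear combinations of $L$ such ladders.

\begin{theorem}\label{thm:main}
(Representation Theorem) The set $\bigcup_{L=1}^\infty\bigoplus^L\mathcal{CFL}$ contains $\mathcal{PL}$ and is dense in $C(\chi,\mathbb{R})$.
\end{theorem}

\begin{proof}
Let $a$ be affine. If $g\in\mathcal{CFL}$ never equals $1$, then $a/(1-g)\in\mathcal{CFL}$: negate the top numerator of $g$ and put the layer $\frac{a}{1+}$ above it. If $g>1$, do this three times, with numerators $1$, $1$ and $a$:
\begin{equation}\label{eq:three}
g\;\longmapsto\;\frac{1}{1-g}\;\longmapsto\;1-\frac1g\;\longmapsto\;ag.
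\end{equation}
Both intermediate functions are less than $1$, so each step is allowed and $ag\in\mathcal{CFL}$.

Start from the ladder $\frac{4}{1+}\frac{1}{1}=2$ and multiply repeatedly by factors $a=1+x_j\ge1$. The value stays above $1$, so every product $2\prod_{j}(1+x_j)^{n_j}$ with integers $n_j\ge0$ lies in $\mathcal{CFL}$. These products span the polynomials, because $x_j=(1+x_j)-1$. This proves the inclusion, and Lemma~\ref{lem:dense} gives density.
\end{proof}

\noindent\textbf{Remark.} The proof uses only $w_k=0$ and $\beta_k=0$, so the denominators need no parameters. For example,
\[
2(1+x_1)=\frac{1+x_1}{1+}\,\frac{-1}{1+}\,\frac{-1}{1+}\,\frac{-4}{1+}\,\frac{1}{1}.
\]
Since $\chi$ has nonempty interior, the representations also hold as identities of rational functions on $\mathbb{R}^p$.

\medskip
\noindent\textbf{Number of Ladders.} The proof of the theorem is complete. As a by-product, the argument in \cite{cofrnet} bounds the number of ladders by $2|\mathcal{S}|+1$. Computation \eqref{eq:three} gives a bound that does not depend on the polynomial.

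\begin{proposition}\label{prop:two}
For every polynomial $f$ and every sufficiently large constant $M$, we have $M+f\in\mathcal{CFL}$. Hence $\bigoplus^2\mathcal{CFL}$ already contains $\mathcal{PL}$ and is dense in $C(\chi,\mathbb{R})$.
\end{proposition}

\begin{proof}
Let $g\in\mathcal{CFL}$, let $a$ and $b>0$ be affine, and let $c\in\mathbb{R}$. If $h=(g+c)/b>1$, then computing \eqref{eq:three} with $h$ in place of $g$ gives
\[
\frac{a(g+c)}{b}=\frac{a}{1+}\,\frac{-1}{1+}\,\frac{-b}{(b-c)+(-g)}\in\mathcal{CFL}.
\]
Subject to $h>1$, we can thus divide a ladder by $1+x_j$, add a constant to it, or multiply it by $1+x_j$.

Write $f$ as a sum of terms $cP$, where each $P$ is a product of factors $1+x_j$. Dividing by these factors one at a time, adding $c$, and multiplying them back turns $g$ into $P(g/P+c)=g+cP$. Start from $M=\frac{2M}{1+}\frac11$ and treat the terms in turn to reach $M+f$. Each of the finitely many functions $h$ that occur has the form $(M+q)/r$, where $q$ and $r\ge1$ are polynomials independent of $M$. All of them therefore exceed $1$ on $\chi$ once $M$ is large. Finally, $f=(M+f)-M$, and density follows from Lemma~\ref{lem:dense}.
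\end{proof}

Among ladders that never divide by zero on $\chi$, two is the least possible number. One such ladder is an affine function divided by a continuous function of constant sign. It cannot take the signs $+,-,+$ along a segment, so its distance from $\cos(2\pi x_1)$ is at least $1$.

\section{Discussion}

The Representation Theorem needs only one fact about continued fractions, namely that three layers multiply by an affine function. The cost of this simplicity is size, on which the theorem places no restriction. Our proof spends depth $3n+1$ on a product of $n$ factors, where Euler's formula uses two ladders of depth at most $n$. Expanding in the variables $1+x_j$ can also increase the number of terms. For shallow representations of sparse polynomials, the construction of \cite{cofrnet} remains preferable.

Here, as in \cite{cofrnet}, the theorem is about $\mathcal{CFL}$, whose numerators may depend on the input. The networks trained in that paper have unit numerators, and we make no claim about that class.

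\begin{thebibliography}{10}

\bibitem{bernstein}
S.~N. Bernstein.
D\'emonstration du th\'eor\`eme de Weierstrass fond\'ee sur le calcul des probabilit\'es.
\emph{Comm. Soc. Math. Kharkov}, 13:1--2, 1912.

\bibitem{gated}
A.~Dhurandhar, V.~Chenthamarakshan, K.~Natesan Ramamurthy, D.~Wei, and R.~Nair.
Non-expanding gated continued fraction architecture for feedforward layers in language models.
arXiv:2611.26835, 2026.

\bibitem{cofrgenet}
A.~Dhurandhar, V.~Chenthamarakshan, D.~Wei, T.~Pedapati, K.~Natesan Ramamurthy, and R.~Nair.
CoFrGeNet: Continued fraction architectures for language generation.
arXiv:2601.21766, 2026.

\bibitem{jones}
W.~B. Jones and W.~J. Thron.
\emph{Continued Fractions: Analytic Theory and Applications}.
Addison-Wesley, 1980.

\bibitem{korovkin}
P.~P. Korovkin.
\emph{Linear Operators and Approximation Theory}.
Hindustan Publishing, 1960.

\bibitem{cfr}
P.~Moscato, H.~Sun, and M.~N. Haque.
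Analytic continued fractions for regression: A memetic algorithm approach.
arXiv:2001.00624, 2020.

\bibitem{cofrnet}
I.~Puri, A.~Dhurandhar, T.~Pedapati, K.~Shanmugam, D.~Wei, and K.~R. Varshney.
CoFrNets: Interpretable neural architecture inspired by continued fractions.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2506.05586.

\bibitem{sss}
C.~Saha, R.~Saptharishi, and N.~Saxena.
The power of depth 2 circuits over algebras.
arXiv:0904.2058, 2009.

\bibitem{serre}
J.-P. Serre.
\emph{A Course in Arithmetic}.
Springer, 1973.

\bibitem{cfnn}
C.~Wang, X.~Zhou, R.~Hou, X.~Cheng, and R.~Ding.
CFNN: Continued fraction neural network.
arXiv:2603.20634, 2026.

\end{thebibliography}

\end{document}
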